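# ON THE COMPLEXITY OF CONVEXIFIED MINIMUM DISTANCE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Keywords**: Optimization, Linear Matrix Inequalities (LMIs), Homogeneous form, Computational complexity, Matrix completion.

## Abstract

Chesi, Tesi, Vicino and Genesio bound the distance from a point to a polynomial surface in $R^n$ by means of a one-parameter family of LMIs. Each of these LMIs is a convex problem of polynomial size. This paper asks whether the bound itself can be computed efficiently. The first result shows that, for every fixed $n\ge3$ and with the degree as part of the input, computing the bound is NP-hard, although the exact distance can be computed in polynomial time. The second result shows NP-hardness in degree four, with $n$ as part of the input, even when the bound is tight. Both results use polynomials with three homogeneous terms, whereas two terms are known to require a single LMI. Finally, the smallest feasibility margin over a bounded range of levels is obtained to accuracy $\epsilon$ from $O(\epsilon^{-1/2})$ LMIs, and this exponent is optimal under the Strong Exponential Time Hypothesis.

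## 1 Introduction

Stability margins and estimates of domains of attraction are often distances from a point to a polynomial surface. In [1], Chesi, Tesi, Vicino and Genesio test positivity of the polynomial on each sphere about the point by an LMI, and take as lower bound the level at which the test stops succeeding. For a class of polynomials with two homogeneous terms, they reduce the whole family of tests to one LMI. The method is developed further in [2].

The accuracy of such sum of squares tests is now well understood (see [3] and its references), and a single test can be solved to prescribed accuracy in polynomial time [4]. The cost of the remaining search over one scalar does not seem to have been examined.

The purpose of this paper is to show that this search can be harder than the problem it is meant to simplify. In fixed dimension the exact distance is computable in polynomial time [5]. We prove that the LMI bound is NP-hard to compute already in $R^3$, even for polynomials whose surface is known to be a sphere about the origin. We also prove NP-hardness in degree four and growing dimension. The set of feasible levels can have exponentially many components, so bisection is not valid.

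The closest earlier results concern general parametric programs. These can have exponentially many breakpoints [6], and quadratic programming with one negative eigenvalue is NP-hard [7], [8]. Our Lemma 1 is a reduction of the latter kind, built on the folding idea of [9], and the quartic result follows from it quickly. The main new step is to realize a parametric linear program by the Gram matrices of *ternary* forms. This step borrows Viro's scaling of monomials [10] and the connection between sums of squares and matrix completion studied in [11].

Section 2 states the problem and encodes Boolean formulas. Section 3 treats fixed dimension. Section 4 treats degree four and the cost of the search. Section 5 gives two applications, and Section 6 concludes.

### Notation.

$u(x)=x_1^2+\dots+x_n^2$;

$A'$: transpose of $A$;

$|\cdot|$: modulus or euclidean norm;

$\|v\|_1$: sum of the moduli of the coefficients of $v$;

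SOS: sum of squares of real polynomials;

PSD: positive semidefinite;

Gram matrix of a form $F$ of degree $2m$: a symmetric matrix representing $F$ in a basis of the forms of degree $m$.

## 2 Problem formulation and preliminaries

We use the canonical problem of [1] with the euclidean norm. Let
$$w(x)=\sum_{j=0}^m v^{(2j)}(x),$$
where $v^{(2j)}$ is a form of degree $2j$ with rational coefficients. Assume that $w$ is *locally positive definite*, i.e., its lowest nonzero form is positive definite. The squared distance is
$$c^*=\inf\{u(x): x\ne0,\ w(x)=0\},$$
with $\inf\emptyset=+\infty$. On the sphere $u(x)=c$, the polynomial $w$ agrees with the form
$$\hat w(x;c)=\sum_{j=0}^m v^{(2j)}(x)\,(u(x)/c)^{m-j}. \tag{1}$$
The LMI of [1] at level $c$ asks for a PSD Gram matrix of $\hat w(\cdot;c)$.

**Definition 1.** The *margin* $M(c)$ is the largest $\xi$ such that $\hat w(x;c)-\xi(u/c)^m$ is SOS. The *LMI bound* is
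$$\hat c=\inf\{c>0: M(c)\le0\}. \tag{2}$$

The form $u^m$ has a positive definite diagonal Gram matrix. Hence the LMI is strictly feasible exactly when $M(c)>0$, and infeasible exactly when $M(c)<0$. Since $M(c)\le w(x)$ on the sphere, $\hat c\le c^*$.

**Remark 1.** In [1] the bound is written as a supremum of feasible levels. It must be read as the first failure, as in (2): for $w=(1-u)(4-u)$ we have $c^*=1$, yet every level $c>4$ is feasible. Our hardness conclusions are unchanged if (2) is taken with $M(c)<0$.

**Problem I.** Given the list of all coefficients of $w$ up to its degree, compute $\hat c$.

Two cases are easy. If $w=v^{(0)}+v^{(2m)}$ or $w=v^{(2)}+v^{(2m)}$, one LMI suffices [1, Theorem 2]. If $n\le2$, nonnegative forms are SOS, so $\hat c=c^*$. For fixed $n$, $c^*$ can be compared with any rational number in time polynomial in the degree and the bit size [5].

We now prepare the reductions. Let $\Phi$ be a formula in conjunctive normal form with $k$ variables and $q$ clauses. We may assume that each clause has at least two literals, on distinct variables. Assignments are written $\sigma\in\{\pm1\}^k$, with $+1$ meaning true. Put
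$$h=2^{-k},\qquad \gamma=\frac{h^2}{32k^2},\qquad \tau_\sigma=\sum_{i=1}^k\sigma_1\cdots\sigma_i\,2^{-i}.$$
The $\tau_\sigma$ are the $2^k$ odd multiples of $h$ in $(-1,1)$, so the intervals $(\tau_\sigma-h,\tau_\sigma+h)$ are disjoint. Let $\mathcal I\subset(-1,1)$ be the union of those intervals for which $\sigma$ satisfies $\Phi$.

Introduce the vector $s$ with entries $s_i^+,s_i^-$ ($1\le i\le k$) and $y_0,\dots,y_q$. Let $t$ be the sum of all its entries, and set
$$p_i=s_i^++s_i^-,\qquad d_i=s_i^+-s_i^-,\qquad d_{k+1}=0,\qquad \Pi_i=p_i^2-d_i^2=4s_i^+s_i^- .$$
Let $\ell_j$ be the sum of the $s_i^+$ over the positive literals of clause $j$ and of the $s_i^-$ over its negative literals. The *residuals* are the affine functions
$$t-5-d_1,\qquad p_i-2^{-i}-d_{i+1}\ \ (1\le i\le k),\qquad \ell_j-h-qy_j\ \ (1\le j\le q). \tag{3}$$

**Lemma 1.**

i) If $\sigma$ satisfies $\Phi$, there is $s^\sigma\ge0$ at which all residuals and all $\Pi_i$ vanish and $d_1=\tau_\sigma$.

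ii) Let $s\ge0$ and $0\le\eta<h/(4k)$. Suppose that all residuals have modulus at most $\eta$ and all $\Pi_i\le\eta^2$. Then $|d_1-\tau_\sigma|\le2k\eta$ for some $\sigma$ satisfying $\Phi$.

Proof. For any $\sigma$, define $p_k^\sigma=h$ and $p_i^\sigma=2^{-i}+\sigma_{i+1}p_{i+1}^\sigma$. Downward induction gives $h\le p_i^\sigma\le2^{1-i}-h$, and $\sigma_1p_1^\sigma=\tau_\sigma$.

i) Take $s_i^{\sigma_i}=p_i^\sigma$ and $s_i^{-\sigma_i}=0$. Each clause has a true literal, so $h\le\ell_j<2$. Set $y_j=(\ell_j-h)/q$. The entries chosen so far sum to less than 4, so a positive $y_0$ makes $t=5+\tau_\sigma$.

ii) Let $\sigma_i$ be the sign of $d_i$, chosen arbitrarily if $d_i=0$. Then $s_i^{-\sigma_i}\le\eta/2$, so $|d_i-\sigma_ip_i|\le\eta$. By (3),
$$|d_i-\sigma_ip_i^\sigma|\le2\eta+|d_{i+1}-\sigma_{i+1}p_{i+1}^\sigma|,$$
where the last term is absent for $i=k$. Summing gives the estimate. If $\sigma$ violated clause $j$, then $h-\eta\le\ell_j\le k\eta/2$, which contradicts the bound on $\eta$. ■

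Below, $2^{\rm poly}$ denotes a computable bound whose logarithm is polynomial in the size of $\Phi$.

## 3 The lower bound in fixed dimension

We pass from $\Phi$ to a linear program, then to a matrix completion problem, and finally to a ternary form.

**Lemma 2.** One can compute in polynomial time nonzero vectors $a_1,\dots,a_J\in Z^K$, a rational $\gamma_1>0$, and rational polynomials $b_j(\tau)$ of degree at most two with $|b_j|\le1/4$ on $[-2,2]$, such that:

i) if $\tau\in[-2,2]\setminus\mathcal I$, some $\lambda$ with $|\lambda|\le1$ satisfies $b_j(\tau)\le a_j'\lambda\le1/4$ for all $j$;

ii) if $\sigma$ satisfies $\Phi$, every $\lambda\in R^K$ has $a_j'\lambda\le b_j(\tau_\sigma)-\gamma_1$ for some $j$.

Proof. Let $\mathcal P=\{s\ge0:Es=f\}$ be the set where all residuals vanish, written with integer $E$ and $f$. It is nonempty: take $s_i^\pm=2^{-i-1}$ and solve for the $y_j$, using that each clause has two literals. On $\mathcal P$ we have $p_i=2^{-i}+d_{i+1}$, so the sum of the $\Pi_i$ telescopes:
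$$\sum_i\Pi_i+(d_1-\tau)^2-\gamma=\sum_i\left(4^{-i}+2^{1-i}d_{i+1}\right)-2\tau d_1+\tau^2-\gamma. \tag{4}$$
The right side is affine in $s$. Write it as $\pi_0(\tau)+\pi(\tau)'s$.

If (4) is negative somewhere on $\mathcal P$, then Lemma 1 applies with $\eta=\sqrt\gamma$. It gives $|\tau-\tau_\sigma|\le(2k+1)\eta<h$ for a satisfying $\sigma$, so $\tau\in\mathcal I$. By linear programming duality, for $\tau\notin\mathcal I$ the system
$$E'\lambda\ge-\pi(\tau),\qquad -f'\lambda\ge-\pi_0(\tau) \tag{5}$$
is therefore solvable. By Cramer's rule it then has a solution of norm at most $2^{\rm poly}$, uniformly in $\tau\in[-2,2]$. The coefficient vectors of (5) are the columns of $E$ and $-f$, which are nonzero.

For any $\lambda$ and any $s\in\mathcal P$, the slacks of (5), weighted by the entries of $(s,1)$, sum to (4). At $s=s^\sigma$ and $\tau=\tau_\sigma$ this sum is $-\gamma$, and the total weight is less than 7. Hence some slack is at most $-\gamma/7$.

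Dividing the right sides of (5) by a sufficiently large number $2^{\rm poly}$ gives the statement. ■

**Definition 2.** Let $\Delta_D$ be the set of pairs $\alpha$ of nonnegative integers with $\alpha_1+\alpha_2\le D$. Two points are *adjacent* if their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. A pair of points is *specified* if they are equal or adjacent. A *partial matrix* assigns a value $P_{\alpha\beta}=P_{\beta\alpha}$ to each specified pair. A *clique* is a set of mutually adjacent points.

We call $\{\alpha:\alpha_2=r\}$ row $r$. The point $(i,r+1)$ forms a clique with its two *parents* $(i,r)$ and $(i+1,r)$.

**Lemma 3.** One can compute in polynomial time a rational $\delta\in(0,1)$ and a partial matrix $P(\tau)$ on some $\Delta_D$, whose entries are rational polynomials of degree at most two, such that for $\tau\in[-2,2]$:

i) $P(\tau)$ is PSD on every clique;

ii) if $\tau\notin\mathcal I$, then $P(\tau)$ has a PSD completion;

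iii) if $\tau=\tau_\sigma$ with $\sigma$ satisfying $\Phi$, no PSD matrix is within $2\delta$ of $P(\tau)$ on all specified pairs.

Proof. We first attach vectors $g_\alpha\in Z^K$ to rows $0,\dots,T$. Row 0 contains the $K$ unit vectors, called inputs, and zeros. Every later vector is an integer combination of the vectors at its parents:
$$g_{(i,r+1)}=\kappa\,g_{(i,r)}+\kappa'g_{(i+1,r)}, \tag{6}$$
with $\kappa,\kappa'$ depending on $(i,r)$.

In one such step we can multiply one entry of a row by an integer, or add to it a multiple of its right neighbor, while copying the other entries. If we copy from $(i+1,r)$ instead, the row shifts one place to the left, and we can add to one entry a multiple of its left neighbor. Two neighbors can be exchanged by
$$(a,b)\to(a+b,b)\to(a+b,-a)\to(b,-a)\to(b,a).$$
Thus, in polynomially many steps $T$, we reach a row containing $a_1,\dots,a_J$, separated by zeros, and zeros elsewhere. We start sufficiently far from the left boundary and take $D$ sufficiently large, both polynomially bounded. On rows $0,\dots,T$ put $P_{\alpha\beta}=g_\alpha'g_\beta$.

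If $a_j$ sits at $(i,T)$, label $(i,T+1)$ by the symbol $z_j$. Label every point of row $T+2$ by the symbol $e$, and all remaining points by 0. Entries involving the label 0 are zero. The other new entries are prescribed by
$$\langle e,e\rangle=1,\quad \langle z_j,a_j\rangle=|a_j|^2+b_j,\quad \langle z_j,e\rangle=1+b_j,\quad \langle z_j,z_j\rangle=|a_j|^2+1+2b_j. \tag{7}$$
No $a_j$ is adjacent to an $e$. For any vectors realizing (7),
$$|z_j-a_j-e|^2=2\left(\langle a_j,e\rangle-b_j\right). \tag{8}$$

i) A clique contains at most one $z_j$. Since $|b_j|\le1/4$ and $|a_j|\ge1$, there is a unit vector $e$ with $\langle a_j,e\rangle=b_j$, and then $z_j=a_j+e$ realizes (7). So the entries on each clique are inner products of actual vectors.

ii) Take $\lambda$ from Lemma 2, append a zero coordinate to each $g_\alpha$, and put $e=(\lambda,\sqrt{1-|\lambda|^2})$. Then $\theta_j=a_j'\lambda-b_j$ lies in $[0,1/2]$.

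The matrix of inner products of $a_j$ and $e$ has eigenvalues at least $3/4$. Hence the vector in their span having inner product $-\theta_j$ with both has squared norm at most $8\theta_j^2/3\le2\theta_j$. Add a component in a new orthogonal direction to obtain $f_j$ with $|f_j|^2=2\theta_j$. Then $z_j=a_j+e+f_j$ realizes (7). The inner products of all these vectors form a PSD completion.

iii) Suppose such a PSD matrix exists, and write it as the matrix of inner products of vectors $\tilde g_\alpha$. The squared norm of the defect in (6) involves only entries on one clique, and it vanishes for $P$. For the $\tilde g_\alpha$ it is therefore at most $2\delta(1+|\kappa|+|\kappa'|)^2$. The vectors at the zeros of row 0 have squared norm at most $2\delta$.

Let $\tilde g^{(1)},\dots,\tilde g^{(K)}$ be the vectors at the inputs. By induction on the rows, the vector at the position of $a_j$ is within $2^{\rm poly}\sqrt\delta$ of $\sum_i(a_j)_i\,\tilde g^{(i)}$.

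Consecutive vectors of row $T+2$ are at distance at most $\sqrt{8\delta}$. Fix one of them, $\tilde e$, and put $\lambda_i=\langle\tilde g^{(i)},\tilde e\rangle$. Identity (8), applied with a copy of $e$ adjacent to $z_j$, holds up to an error $14\delta$, and its left side is nonnegative. All vectors have norm at most $2^{\rm poly}$. Consequently
$$a_j'\lambda\ge b_j(\tau_\sigma)-2^{\rm poly}\sqrt\delta\qquad\text{for all }j,$$
where the factor $2^{\rm poly}$ does not depend on $\delta$. Choosing $\delta$ to make the last term smaller than $\gamma_1$ contradicts Lemma 2. ■

The next step turns a partial matrix into a ternary form. Let $P$ be a partial matrix on $\Delta_D$ with entries of modulus at most $H$, where $H\ge1$, and let $0<\delta<1$. Let $N$ be the number of points of $\Delta_{D+3}$, and define
$$Q(\alpha)=\alpha_1^2+\alpha_1\alpha_2+\alpha_2^2,\qquad \omega=\left(\frac{\delta}{40NH}\right)^2,\qquad \nu=\omega^{(D+3)^2+1},$$
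$$\varphi_\alpha(x)=\omega^{Q(\alpha)}(x_1/\nu)^{\alpha_1}(x_2/\nu)^{\alpha_2}x_3^{D-\alpha_1-\alpha_2},$$
$$F(x)=\sum_{(\alpha,\beta)\ \rm specified}(P+\delta I)_{\alpha\beta}\,\varphi_\alpha(x)\varphi_\beta(x). \tag{9}$$
The sum is over ordered pairs.

**Lemma 4.**

i) If $P$ is PSD on every clique, then $F$ is a positive definite form.

ii) If $P$ has a PSD completion, then $F$ has a positive definite Gram matrix.

iii) If $u^3F$ is SOS, some PSD matrix is within $2\delta$ of $P$ on all specified pairs.

Proof. Every point of $\Delta_{2D}$ is the sum of exactly one unordered specified pair in $\Delta_D$, as one sees from its four possible parities. This pair has $Q(\alpha-\beta)=0$ in the even class and $Q(\alpha-\beta)=1$ in the other classes. Any other pair with the same sum has $Q(\alpha-\beta)\ge4$ or $Q(\alpha-\beta)\ge3$, respectively.

Since $2Q(\alpha)+2Q(\beta)=Q(\alpha+\beta)+Q(\alpha-\beta)$, every unspecified pair satisfies
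$$\varphi_\alpha\varphi_\beta=\omega^j\varphi_{\bar\alpha}\varphi_{\bar\beta},\qquad j\ge1, \tag{10}$$
where $(\bar\alpha,\bar\beta)$ is the specified pair with the same sum. Thus, for every symmetric matrix $\Gamma$,
$$\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\varphi_\alpha\varphi_\beta=\sum_{\rm specified}(\Gamma+Z)_{\alpha\beta}\varphi_\alpha\varphi_\beta,\qquad |Z_{\alpha\beta}|\le\omega N\max|\Gamma_{\alpha\beta}|, \tag{11}$$
for a partial matrix $Z$.

i) Given $x\ne0$, scale it so that $\max_\alpha|\varphi_\alpha(x)|=1$. By (10), the indices with $|\varphi_\alpha(x)|>\sqrt\omega$ form a clique. The terms of (9) within this clique contribute at least $\delta$. There are at most $7N$ other terms, each of modulus at most $2H\sqrt\omega$. Hence $F(x)\ge\delta-14NH\sqrt\omega>0$.

ii) A PSD completion $\Gamma$ has entries of modulus at most $H$. Take $Z$ from (11) and fill it with zeros. Then $\Gamma+\delta I-Z$ is a Gram matrix of $F$. Each row of $Z$ has at most seven nonzero entries, so the norm of $Z$ is at most $7\omega NH<\delta$.

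iii) Substitute $x=(\nu\xi_1,\nu\xi_2,1)$. Then $\varphi_\alpha=\omega^{Q(\alpha)}\xi^\alpha$. We use this formula for all $\alpha\in\Delta_{D+3}$, and (11) remains valid there.

The polynomial $u^3F$ has a unique expression $\sum_{\rm specified}\tilde P_{\alpha\beta}\varphi_\alpha\varphi_\beta$ on $\Delta_{D+3}$. The coefficients of $F$ in $\xi$ have modulus at most $4H$, and $\|u^3-1\|_1\le26\nu^2$. Each product $\varphi_\alpha\varphi_\beta$ has coefficient at least $\omega^{2(D+3)^2}$. Therefore $\tilde P$ differs from $P+\delta I$, extended by zero, by at most $104H\omega^2<\delta/10$ in each entry.

If $u^3F$ is SOS, it has a PSD Gram matrix $\Gamma$, and $\tilde P=\Gamma+Z$ on specified pairs. The largest modulus $m_0$ of an entry of $\Gamma$ occurs on the diagonal. Thus $m_0\le2.1H+\omega Nm_0$, which gives $m_0\le3H$. On the specified pairs of $\Delta_D$ we obtain
$$|\Gamma_{\alpha\beta}-P_{\alpha\beta}|\le\delta+\delta/10+3\omega NH<2\delta.\qquad■$$

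We can now prove the main result. Put $\tau(c)=2(c-1)/(c+1)$. This maps $(0,\infty)$ increasingly onto $(-2,2)$, and $(1/3,3)$ onto $(-1,1)$.

**Theorem 1.** Fix $n\ge3$. From $\Phi$ one can compute in polynomial time a locally positive definite polynomial
$$w=v^{(2m-4)}+v^{(2m-2)}+v^{(2m)}$$
in $n$ variables, positive away from the origin, such that:

i) $M(c)>0$ whenever $\tau(c)\notin\mathcal I$;

ii) $M(c)<0$ whenever $\tau(c)=\tau_\sigma$ for a satisfying assignment $\sigma$.

Hence $\hat c<3$ if $\Phi$ is satisfiable, and $\hat c=+\infty$ otherwise. In particular, Problem I is NP-hard for every fixed $n\ge3$.

Proof. Let $n=3$. Apply (9) to the partial matrix $P(\tau)$ of Lemma 3, with one bound $H\le2^{\rm poly}$ valid on $[-2,2]$. Call the result $F_\tau$. Its degree $2D$ and the bit size of its coefficients are polynomially bounded, and it has degree at most two in $\tau$. We can therefore write
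$$(1+c)^2F_{\tau(c)}=A_0+cA_1+c^2A_2$$
with forms $A_j$ of degree $2D$. Set $w=A_0+uA_1+u^2A_2$ and $m=D+2$.

By Lemmas 3(i) and 4(i), every $F_\tau$ with $\tau\in[-2,2]$ is positive definite. This includes $A_0=F_{-2}$ and $A_2=F_2$. So $w$ is locally positive definite and positive away from the origin. By (1),
$$\hat w(x;c)=\frac{(1+c)^2}{c^2}\,u^2F_{\tau(c)}.$$

If $\tau(c)\notin\mathcal I$, Lemmas 3(ii) and 4(ii) show that $F_{\tau(c)}-\xi u^D$ is SOS for some $\xi>0$. Multiplying by $u^2$ gives i).

If $\tau(c)=\tau_\sigma$ with $\sigma$ satisfying, Lemmas 3(iii) and 4(iii) show that $u^3F_{\tau(c)}$ is not SOS. Then neither is $u^2F_{\tau(c)}$, which gives ii).

For $n>3$, replace $F_\tau$ by $F_\tau+u^D-(x_1^2+x_2^2+x_3^2)^D$. The added form is a positive combination of the squares of all monomials of degree $D$ that involve a new variable. Positive definiteness of the form, and of a Gram matrix, is thus preserved. Failure to be SOS is preserved too, as one sees by setting the new variables to zero. ■

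The surface in Theorem 1 is empty, but this is not essential.

**Corollary 1.** Fix $n\ge3$ and a rational $R\ge3$. Among locally positive definite even polynomials whose nonzero real zeros form exactly the sphere $u=R$, it is NP-hard to distinguish $\hat c<3$ from $\hat c=c^*=R$. Hence approximating $\hat c$ within any constant factor is NP-hard, and deciding whether the bound is tight is coNP-hard.

Proof. Use $(R-u)w$, with $w$ from Theorem 1. For $c<R$, its form (1) is a positive multiple of $u^3F_{\tau(c)}$. The proof of Theorem 1 covers this form. ■

## 4 The lower bound in degree four

We now fix the degree and let $n$ grow. Write $x\circ x=(x_1^2,\dots,x_n^2)'$. The following consequence of convexity is standard.

**Lemma 5.** Let $G(s)$ be a quadratic polynomial whose quadratic part $\bar G$ is PSD on the subspace $\sum_is_i=0$. For $w(x)=G(x\circ x)$ and $m=2$, the margin $M(c)$ equals the minimum of $w$ on the sphere $u=c$.

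Proof. Let $s^*$ minimize $G$ on the simplex $\{s\ge0,\ \sum_is_i=c\}$. The affine function $\nabla G(s^*)'(s-s^*)$ is nonnegative on this simplex, so it equals $\sum_i\zeta_is_i$ there, with $\zeta_i\ge0$. Taylor's formula gives
$$\hat w(x;c)-G(s^*)(u/c)^2=(u/c)\sum_i\zeta_ix_i^2+\bar G\big(x\circ x-(u/c)s^*\big).$$
The argument of $\bar G$ has coordinate sum zero, so the right side is SOS. The reverse inequality for $M(c)$ always holds. ■

**Theorem 2.** From $\Phi$ one can compute in polynomial time an even quartic $w$ in $n=2k+q+1$ variables, with $w(0)>0$ and $\hat c=c^*$, such that:

i) $M(c)\ge\gamma$ whenever $c-5\notin\mathcal I$;

ii) $M(5+\tau_\sigma)\le-\gamma$ for every satisfying assignment $\sigma$.

Hence it is NP-hard to distinguish $\hat c<6$ from $\hat c=+\infty$ for quartics, even when the bound is known to be tight.

Proof. Let $S$ be the sum of the squares of the residuals (3), and define
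$$G(s)=k^2S+\sum_{i=1}^k(k+1-i)\,\Pi_i-\gamma,\qquad w(x)=G(x\circ x).$$

On the subspace $t=0$, the quadratic part of $S$ is at least $d_1^2+\sum_i(p_i-d_{i+1})^2$. The negative term $-kd_1^2$ of $\bar G$ is absorbed by $k^2d_1^2$. For $1\le i<k$ and $\rho=k-i$, the negative term $-\rho d_{i+1}^2$ is absorbed through
$$(\rho+1)p_i^2-\rho d_{i+1}^2+\rho(\rho+1)(p_i-d_{i+1})^2=\big((\rho+1)p_i-\rho d_{i+1}\big)^2,$$
since $\rho(\rho+1)\le k^2$. Thus Lemma 5 applies.

Suppose $s\ge0$ and $G(s)<\gamma$. Then $\eta=\sqrt{G(s)+\gamma}$ is less than $h/(4k)$ and satisfies the hypotheses of Lemma 1(ii). Hence $|t-5-\tau_\sigma|\le(2k+1)\eta<h$ for a satisfying $\sigma$. This proves i), and also $w(0)>0$. Statement ii) follows from $G(s^\sigma)=-\gamma$. Finally, Lemma 5 and $w(0)>0$ give $\hat c=c^*$. ■

**Remark 2.** For the formula with no clauses, the set of strictly feasible levels has at least $2^k+1$ components. This occurs in three variables with degree polynomial in $k$ (Theorem 1), and in degree four with $2k+1$ variables (Theorem 2).

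The margins in these constructions are exponentially small. The last result shows that small margins are what makes the search expensive. Put $M(0)=w(0)$ and, for $\bar c>0$,
$$B=\sum_{j=2}^m j(j-1)\,\bar c^{\,j-2}\,\|v^{(2j)}\|_1 .$$
The Strong Exponential Time Hypothesis (SETH) [12] states that for every $\beta>0$ there is a clause width for which satisfiability in $k$ variables cannot be decided in time $O(2^{(1-\beta)k})$.

**Theorem 3.**

i) If $0\le c_1\le c\le c_2\le\bar c$, then
$$M(c)\ge\min\{M(c_1),M(c_2)\}-B(c_2-c_1)^2/8.$$
Hence the margins at $O(1+\bar c\sqrt{B/\epsilon})$ equally spaced levels determine $\min_{[0,\bar c]}M$ within $\epsilon$.

ii) Assume SETH, and let $0<\beta<1/2$. No algorithm distinguishes $\min_{[0,6]}M\ge\epsilon$ from $\min_{[0,6]}M\le-\epsilon$ for all even quartics in time $(1+B/\epsilon)^{1/2-\beta}$ times a polynomial in the input size.

Proof. i) Replacing $x$ by $\sqrt c\,x$ shows that $M(c)$ is the largest $\xi$ for which $W(c)-\xi u^m$ is SOS, where
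$$W(c)=\sum_jc^jv^{(2j)}u^{m-j}.$$
Write $c=\theta c_1+(1-\theta)c_2$. The error bound for linear interpolation gives
$$W(c)=\theta W(c_1)+(1-\theta)W(c_2)-\sum_{j\ge2}r_jv^{(2j)}u^{m-j},$$
with $0\le r_j\le j(j-1)\bar c^{\,j-2}(c_2-c_1)^2/8$.

For monomials $X,Y$ of degree $j$,
$$2(u^j\pm XY)=(X\pm Y)^2+(u^j-X^2)+(u^j-Y^2)$$
is SOS. Hence $\|v^{(2j)}\|_1u^j-v^{(2j)}$ is SOS, and the estimate follows.

ii) For the quartics of Theorem 2, $B$ is polynomial in $k$ and $q$, and we may take $\epsilon=\gamma=4^{-k}/(32k^2)$. Such an algorithm would decide satisfiability in time $2^{(1-2\beta)k}$ times a polynomial, for every clause width. This contradicts SETH. ■

## 5 Application examples

We illustrate the results on the two applications considered in [1].

**Example 1.** Consider the uncertain system
$$\dot z=-w(x)\,z,$$
where $z$ is scalar, $x\in R^n$ is the parameter vector, and $w$ is the quartic of Theorem 2. The nominal system is stable, and its $l_2$ stability margin is $\sqrt{c^*}$. By Lemma 5, the LMI at level $c$ decides stability on the sphere $u=c$ with no conservatism. Nevertheless, it is NP-hard to decide whether all these LMIs are feasible for $0<c\le6$.

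**Example 2.** Consider the system
$$\dot x=-w(x)\,x,\qquad x\in R^3,$$
with $w$ from Theorem 1 and the Lyapunov function $V=u$. Since $-\dot V=2uw$ is positive away from the origin, the system is globally asymptotically stable for every $\Phi$.

The form (1) associated with $-\dot V$ is a positive multiple of $u^3F_{\tau(c)}$. The LMI estimate of the domain of attraction is therefore all of $R^3$ if $\Phi$ is unsatisfiable, and a ball of radius less than $\sqrt3$ otherwise. Thus the LMI estimate is NP-hard to compute for polynomial systems with three states and unrestricted degree. For the same systems, the largest ball on which $\dot V<0$ away from the origin can be computed in polynomial time.

## 6 Conclusion

The scalar search in the LMI bound of [1] is NP-hard in three variables with growing degree, and in degree four with growing dimension. Three homogeneous terms suffice in both cases. Unless P = NP, the reduction to one LMI known for two terms therefore has no efficient extension to three. In fixed dimension $n\ge3$, the convexified problem is NP-hard while the original one is polynomial. The hard instances have very small margins. When the margin is at least $\epsilon$, a grid of $O(\epsilon^{-1/2})$ LMIs certifies a bounded range of levels, and under SETH this exponent cannot be lowered.
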